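\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\tV}{\tilde V_\eta}
\newcommand{\tpi}{\tilde\pi_\eta}
\newcommand{\tbeta}{\tilde\beta_\eta}
\newcommand{\uw}{\underline w}
\newcommand{\uW}{\underline W}
\allowdisplaybreaks

\title{Sharp Error Analysis of the Log-Barrier Solution to the\\
Linear Program of a Markov Decision Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discounted Markov decision problem (MDP) can be written as a linear program (LP), and a log barrier turns this LP into a smooth convex problem whose minimizer approximates the optimal value function. Lee, Yang and Park bounded the max-norm error of this minimizer by $\eta W/\rho_{\min}$, where $\eta$ is the barrier parameter, $W$ is the total barrier weight, and $\rho_{\min}$ is the smallest weight in the LP objective. With uniform weights on $n$ states their bound is $\eta Wn$. We show that the worst-case error in that setting is exactly $\eta W(1+\frac12+\dots+\frac1n)$, and for each fixed discount factor $\gamma$ we determine the multiple of $\eta W$ up to an additive constant. For arbitrary weights we give an exact formula for the worst case over all MDPs, and a formula that is correct within a factor $1+\gamma$ for each fixed $\gamma$. The same upper bounds hold, from every initial state, for the loss of the policy defined by the barrier multipliers. The greedy policy, in contrast, can lose an amount proportional to $1/(1-\gamma)$.
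\end{abstract}

\section{Introduction}

The optimal value function of a Markov decision problem (MDP) is both the fixed point of the Bellman operator and the solution of a linear program (LP) \citep{puterman,defarias}. The LP description is useful in offline reinforcement learning (RL) \citep{zhan,ozdaglar}, but its inequality constraints are awkward for gradient methods. \citet{lee25} proposed to absorb the constraints into a log barrier with parameter $\eta>0$ and to minimize the resulting function at a fixed $\eta$. Since $\eta$ is not driven to zero, the accuracy of the method is decided by the bias of the minimizer.

Their main theorem bounds this bias in the max norm by $\eta W/\rho_{\min}$. Here $W$ is the sum of the barrier weights and $\rho_{\min}$ is the smallest entry of the probability vector $\rho$ in the LP objective. The theorem was first stated for an LP in the Q-function. The authors later corrected that formulation and proved the bound for the standard LP in the value function \citep{lee26}. We take the corrected result, which is the best we know of, as our point of comparison. Its factor $1/\rho_{\min}$ is at least the number $n$ of states. It therefore asks for a very small $\eta$ in a large problem, and this is the regime in which the authors report numerical difficulties.

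The aim of this paper is to find the true worst-case bias. The factor $1/\rho_{\min}$ comes from allowing the whole duality gap to sit at one state. We show that the duality gap can be localized: on each superlevel set of a suitable gap function, the excess above the level is bounded by the barrier weight of that set alone. Combining these inequalities over all levels gives a constant that deterministic paths attain in the limit $\gamma\to1$. A second argument, based on a convex function of a ratio of occupancy measures, gives the dependence on the discount factor $\gamma$.

The contributions are as follows. (1) \emph{Worst-case value error.} For all weights, we compute the supremum of the error over all MDPs exactly, and over MDPs with a given $\gamma$ within a factor $1+\gamma$ (Theorem~\ref{thm:main}). (2) \emph{Explicit logarithmic bounds.} When the barrier weights are proportional to $\rho$, the factor $1/\rho_{\min}$ becomes $1+\ln(1/\rho_{\min})$. For uniform weights we find the optimal factor up to an additive constant, for every $n$ and $\gamma$ (Theorem~\ref{thm:log}). (3) \emph{Bellman error and policies.} We also improve the Bellman-error bounds, the lower bound on the value error, and the policy bounds, and we give examples that limit any further improvement (Theorems~\ref{thm:res} and~\ref{thm:pol}).

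\section{Related works}

The closest work is that of \citet{lee25,lee26}, whose bounds are recalled in \eqref{eq:old1}--\eqref{eq:old3}. Their upper bounds rest on the classical duality gap along the central path \citep[Chapter~11]{boyd}. The central path of the MDP LP has also been studied for its algorithmic complexity. \citet{ye} gave an interior point method that is strongly polynomial for a fixed discount factor, and \citet{kaul} showed that the path can have exponential straight line complexity when the discount factor is part of the input. Those results concern the cost of following the path, whereas ours concern the accuracy of one point on it. For other regularizers, \citet{muller} determine the rate at which the entropy regularization error decays. \citet{agarwal} analyze a log barrier on action probabilities, with a guarantee that contains both $1/(1-\gamma)$ and a distribution mismatch coefficient.

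Several of our tools come from other fields. Testing an equation against the truncation $(g-t)_+$ is the method of \citet{stampacchia} for elliptic equations. Passing from a bound on mean residual life to an exponential tail is standard in reliability theory \citep{barlow}. When the barrier weights equal $\rho$, our gap function is the mean absorption time of a continuous-time chain with quasi-stationary distribution $\rho$. The bound $1+\ln(1/\rho(s))$ on it can then also be read from the classical exponential law of that time \citep[see][]{diaconis}. The discount-dependent bound adapts the data-processing argument for $f$-divergences \citep{csiszar}. Finally, our exact constant coincides with the optimal value of the airplane refueling problem \citep{gamow,gamzu,gmeiner}. We are not aware of an earlier link between that problem and barrier methods.

\section{Preliminaries}

\subsection{Markov decision problem}

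An MDP consists of a finite state set $\cS$ with $n=|\cS|$, a finite action set $\cA$, transition probabilities $P(s'|s,a)$, expected rewards $R(s,a)\in\mathbb R$, and a discount factor $\gamma\in(0,1)$. A stationary policy $\pi$, possibly randomized, has transition matrix $P^\pi$, reward vector $R^\pi$ and value function $V^\pi=(I-\gamma P^\pi)^{-1}R^\pi$. Define
\[
(FV)(s,a):=R(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s'),\qquad (TV)(s):=\max_a (FV)(s,a).
\]
The operator $T$ is a monotone contraction. Its fixed point is the optimal value function $V^*=V^{\pi^*}$, and $Q^*=FV^*$. In particular, $TV\le V$ implies $V^*\le V$ \citep{puterman}. For an initial distribution $\mu$ we write $J^\pi_\mu:=\mu^\top V^\pi$. Inequalities and quotients of vectors are taken entrywise, and $x_+:=\max\{x,0\}$.

\subsection{LP formulation of MDP}

Fix a probability vector $\rho>0$ on $\cS$, with smallest entry $\rho_{\min}$. Then $V^*$ is the unique solution of
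\[
\min_V\ \rho^\top V\quad\text{subject to}\quad \sigma_V(s,a):=V(s)-(FV)(s,a)\ge0,\quad (s,a)\in\cS\times\cA .
\]
We call $\sigma_V$ the slack. The dual LP maximizes $\sum_{s,a}\lambda(s,a)R(s,a)$ over $\lambda\ge0$ subject to
\begin{equation}\label{eq:flow}
\sum_a\lambda(u,a)-\gamma\sum_{s,a}P(u|s,a)\lambda(s,a)=\rho(u),\qquad u\in\cS .
\end{equation}
For a stochastic matrix $M$ on $\cS$, the discounted occupancy $d_M$ is given by $d_M^\top:=\rho^\top(I-\gamma M)^{-1}$. It satisfies $d_M\ge\rho$ and $\sum_sd_M(s)=1/(1-\gamma)$. For every policy $\pi$, the vector $\lambda(s,a)=d_{P^\pi}(s)\pi(a|s)$ solves \eqref{eq:flow}.

\section{Log-barrier function approach}\label{sec:main}

The results of this section are proved in the Appendix. Given $\eta>0$ and weights $w(s,a)>0$, the barrier objective is
\begin{equation}\label{eq:f}
f_\eta(V):=\rho^\top V-\eta\sum_{s,a}w(s,a)\ln\sigma_V(s,a),\qquad V\in\cD:=\{V:\sigma_V>0\}.
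\end{equation}
Each $V\in\cD$ has multipliers and an associated policy,
\[
\lambda_V(s,a):=\frac{\eta\, w(s,a)}{\sigma_V(s,a)},\qquad
\pi_V(a|s):=\frac{\lambda_V(s,a)}{\sum_b\lambda_V(s,b)} .
\]
We begin with the known optimality condition.

\begin{lemma}[\citealp{lee26}]\label{lem:opt}
The function $f_\eta$ has a unique minimizer $\tV$ in $\cD$, and
\begin{equation}\label{eq:grad}
(\nabla f_\eta(V))(u)=\rho(u)-\sum_a\lambda_V(u,a)+\gamma\sum_{s,a}P(u|s,a)\lambda_V(s,a).
\end{equation}
A point $V\in\cD$ equals $\tV$ if and only if $\lambda_V$ satisfies \eqref{eq:flow}.
\end{lemma}

Following \citet{lee25}, we call $\tpi:=\pi_{\tV}$ the dual $\eta$-policy, and a greedy policy $\tbeta(s)\in\arg\max_a(F\tV)(s,a)$ the primal $\eta$-policy. Put
\[
w(s):=\sum_aw(s,a),\qquad W:=\sum_sw(s),\qquad w_{\min}:=\min_{s,a}w(s,a),\qquad C:=\max_s\frac{w(s)}{\rho(s)} .
\]
In vector expressions, $w$ means $(w(s))_{s\in\cS}$. For $X\subseteq\cS$, the symbols $w(X)$ and $\rho(X)$ denote sums over $X$. We have $W\le C\le W/\rho_{\min}$, and $C=W$ when $w$ is proportional to $\rho$, as it is when both come from one sampling distribution. We say that the weights are \emph{uniform} if $\rho(s)=1/n$ and $w(s)=W/n$ for all $s$.

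In this notation, Theorems~1 and~2 of \citet{lee26} give
\begin{gather}
\eta w_{\min}\le\|\tV-V^*\|_\infty\le \frac{\eta W}{\rho_{\min}},\label{eq:old1}\\
\eta(1-\gamma)w_{\min}\le\|\tV-T\tV\|_\infty\le \frac{\eta W}{\rho_{\min}},\label{eq:old2}\\
J^{\pi^*}_\rho-J^{\tpi}_\rho\le\eta W,\qquad
J^{\pi^*}_\rho-J^{\tbeta}_\rho\le\frac{\eta W}{(1-\gamma)\rho_{\min}} .\label{eq:old3}
\end{gather}
The smallest constant that could replace $W/\rho_{\min}$ in \eqref{eq:old1} is
\[
\cE_\gamma:=\sup_{P,R}\frac{\|\tV-V^*\|_\infty}{\eta},
\]
where $\cS,\cA,\rho,w,\gamma$ and $\eta$ are held fixed. The next lemma reduces its computation to a question about Markov chains. For a stochastic matrix $M$, define the \emph{gap function}
\[
g_M:=(I-\gamma M)^{-1}\frac{w}{d_M}.
\]

\begin{lemma}\label{lem:red}
For every MDP, with $M=P^{\tpi}$,
\[
V^{\tpi}\le V^*\le\tV=V^{\tpi}+\eta\, g_M .
\]
Conversely, for every stochastic matrix $M$ there is an MDP with zero rewards in which $\tV-V^*=\eta g_M$. Hence $\cE_\gamma=\sup_M\|g_M\|_\infty$.
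\end{lemma}

Thus $\cE_\gamma$ does not depend on $\eta$, and a bound on $|R|$ would not reduce it. Since $g_M$ is continuous in $M$, an ergodicity assumption would not reduce it either.

For $\tau\in(0,1]$, let
\begin{equation}\label{eq:Gamma}
\Gamma_\tau:=\max_{(B_0,\dots,B_K)}\ \sum_{k=0}^K\tau^k\,\frac{w(B_k)}{\rho(B_0\cup\dots\cup B_k)},
\end{equation}
where the maximum is over ordered partitions of $\cS$ into any number of nonempty blocks. When $\tau=1$, splitting a block cannot decrease the sum, so
\begin{equation}\label{eq:Gamma1}
\Gamma_1=\max_{\text{orderings }s_1,\dots,s_n}\ \sum_{k=1}^n\frac{w(s_k)}{\rho(s_1)+\dots+\rho(s_k)} .
\end{equation}
This is the value of the airplane refueling problem with tank volumes $w(s)$ and consumption rates $\rho(s)$. Let $H_n:=\sum_{k=1}^n1/k$. We can now state the main result.

\begin{theorem}\label{thm:main}
For all weights $\rho$ and $w$, the following statements hold.
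\begin{enumerate}
\item For every $\gamma\in(0,1)$,
\[
\Gamma_\gamma\le\cE_\gamma\le\min\{\Gamma_1,\ (1+\gamma)\Gamma_\gamma\}.
\]
\item $\sup_\gamma\cE_\gamma=\lim_{\gamma\to1}\cE_\gamma=\Gamma_1$. That is, every MDP satisfies
\[
\|\tV-V^*\|_\infty\le\eta\,\Gamma_1,
\]
and no smaller constant is valid for all discount factors, even for deterministic MDPs.
\item If $w(s)$ does not depend on $s$, then $WH_n\le\Gamma_1\le\frac{H_n}{n}\cdot\frac{W}{\rho_{\min}}$. In particular, $\Gamma_1=WH_n$ for uniform weights.
\end{enumerate}
\end{theorem}

By \eqref{eq:Gamma1}, $\Gamma_1<W/\rho_{\min}$ whenever $n\ge2$, so the theorem strictly improves the upper bound in \eqref{eq:old1} for all weights. For the usual barrier, $w(s,a)=1$, the gain is a factor of at least $n/H_n$, and the uniform $\rho$ minimizes the worst-case error. The next theorem gives bounds at individual states and describes the role of $\gamma$ more precisely. Put $\ell:=\ln(1/\gamma)$ and
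\[
\Phi_\gamma(L):=\int_0^Le^{-\sqrt{2\ell y}}\,dy=\frac{1-(1+\sqrt{2\ell L})\,e^{-\sqrt{2\ell L}}}{\ell},\qquad L\ge0 .
\]

\begin{theorem}\label{thm:log}
The following statements hold.
\begin{enumerate}
\item For every MDP and every state $s$, with $L_s:=\ln(1/\rho(s))$,
\[
0\le\tV(s)-V^*(s)\le\tV(s)-V^{\tpi}(s)\le\eta\,C\min\Big\{1+L_s,\ \frac1{1-\gamma},\ \Phi_\gamma(L_s)+3\Big\}.
\]
\item For uniform weights, every $n\ge1$ and every $\gamma\in(0,1)$,
\[
\Phi_\gamma(\ln n)-1\le\frac{\cE_\gamma}{W}\le\Phi_\gamma(\ln n)+3 .
\]
\end{enumerate}
\end{theorem}

We have $e^{-\sqrt2}\min\{L,1/\ell\}\le\Phi_\gamma(L)\le\min\{L,1/\ell\}$, and the one-block partition gives $\cE_\gamma\ge W$. For uniform weights the worst-case error is therefore of order $\eta W\min\{1+\ln n,\,1/(1-\gamma)\}$. As an example, take $n=10^6$ and $\gamma=0.99$. The worst case then lies between $8.7\,\eta W$ and $12.9\,\eta W$, while \eqref{eq:old1} gives $10^6\,\eta W$.

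We turn to the other three inequalities in \eqref{eq:old1} and \eqref{eq:old2}. Let $\uw(s):=\min_aw(s,a)$ and $\uW:=\sum_s\uw(s)$, so that $\uW\ge n\,w_{\min}$.

\begin{theorem}\label{thm:res}
Every MDP satisfies
\begin{enumerate}
\item $\eta(1-\gamma)\uW\le\|\tV-T\tV\|_\infty\le\eta\,C$,
\item $\eta\max\{w_{\min},\,(1-\gamma)\uW\}\le\|\tV-V^*\|_\infty$.
\end{enumerate}
If $n\ge2$ and $|\cA|\ge2$, then for all $\rho,w,\gamma$ and $\eta$ the upper bound in item~1 is attained by some MDP. Moreover, the lower bounds in items~1 and~2 cannot be raised by factors larger than $1/\gamma$ and $8/\gamma$, respectively.
\end{theorem}

For $w(s,a)=1$ and uniform $\rho$, item~1 improves each side of \eqref{eq:old2} by a factor $n$. The next theorem treats the two policies.

\begin{theorem}\label{thm:pol}
The following statements hold.
\begin{enumerate}
\item Every MDP satisfies $\|V^*-V^{\tpi}\|_\infty\le\eta\,\cE_\gamma$. For every initial distribution $\mu$, with $D_\mu:=\sum_s\mu(s)\ln\frac{\mu(s)}{\rho(s)}$,
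\[
J^{\pi^*}_\mu-J^{\tpi}_\mu\le\eta\,C\big(1+\sqrt{2D_\mu}+D_\mu\big).
\]
\item Every MDP satisfies $\|V^*-V^{\tbeta}\|_\infty\le\gamma\eta\,C/(1-\gamma)$.
\item If $n\ge2$ and $|\cA|\ge2$, then
\[
\sup_{P,R}\|V^*-V^{\tpi}\|_\infty\ge\Big(1-\frac1{|\cA|}\Big)\eta\,\cE_\gamma,\qquad
\sup_{P,R}\|V^*-V^{\tbeta}\|_\infty\ge\Big(1-\frac1{|\cA|}\Big)\frac{\gamma^2\eta\,C}{1-\gamma}.
\]
If $w$ is proportional to $\rho$, the second lower bound, multiplied by $1-1/n$, also holds for $\sup_{P,R}(J^{\pi^*}_\rho-J^{\tbeta}_\rho)$.
\end{enumerate}
\end{theorem}

The dual $\eta$-policy is thus nearly optimal from every initial distribution. The price of moving from $\rho$ to $\mu$ is a relative entropy, with no factor $1/(1-\gamma)$. For the primal $\eta$-policy, item~2 replaces $W/\rho_{\min}$ in \eqref{eq:old3} by $\gamma C$, and item~3 shows that the factor $1/(1-\gamma)$ must stay. In the worst case, the dual $\eta$-policy is much the better of the two at long horizons.

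Gradient descent returns only an approximate minimizer. The following corollary gives a stopping rule under which the upper bounds on the value error and on the loss of the dual policy persist.

\begin{corollary}\label{cor:stop}
Let $V\in\cD$ satisfy $\nabla f_\eta(V)\le\theta\rho$ for some $\theta\in[0,1)$, and let $M=P^{\pi_V}$. Then
\[
V^{\pi_V}\le V^*\le V\le V^{\pi_V}+\frac{\eta\,g_M}{1-\theta}.
\]
In particular, $\|V-V^*\|_\infty$ and $\|V^*-V^{\pi_V}\|_\infty$ are at most $\eta\,\cE_\gamma/(1-\theta)$.
\end{corollary}

\section{Policy evaluation}

For a fixed policy $\pi$, let $(T^\pi Q)(s,a):=R(s,a)+\gamma\sum_{s',a'}P(s'|s,a)\pi(a'|s')Q(s',a')$, and let $Q^\pi$ be its fixed point. Given a positive probability vector $\rho$ on $\cS\times\cA$, \citet{lee25,lee26} approximate $Q^\pi$ by the minimizer $\tilde Q^\pi_\eta$ of
\[
\sum_{s,a}\rho(s,a)Q(s,a)-\eta\sum_{s,a}w(s,a)\ln\big(Q(s,a)-(T^\pi Q)(s,a)\big),
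\]
and they bound the error by $\eta W/\min_{s,a}\rho(s,a)$. This objective is \eqref{eq:f} for an MDP with state set $\cS\times\cA$, a single action, and transition matrix $M((s,a),(s',a'))=P(s'|s,a)\pi(a'|s')$. Lemma~\ref{lem:red} and Theorems~\ref{thm:main} and~\ref{thm:log} therefore give the following result.

\begin{corollary}
With $C$ and $\Gamma_\tau$ computed on $\cS\times\cA$, we have $\tilde Q^\pi_\eta-Q^\pi=\eta g_M$ and
\[
0\le\tilde Q^\pi_\eta(s,a)-Q^\pi(s,a)\le\eta\min\Big\{\Gamma_1,\ (1+\gamma)\Gamma_\gamma,\ C\Big(1+\ln\frac1{\rho(s,a)}\Big)\Big\}.
\]
\end{corollary}

For $w=\rho$, the error at $(s,a)$ is at most $\eta(1+\ln(1/\rho(s,a)))$, whatever the policy and the discount factor.

\section{Q-function variants}

To approximate $Q^*$ in a general MDP one can use $F\tV$. Since $Q^*=FV^*$, we have $0\le F\tV-Q^*\le\gamma\eta\,\cE_\gamma$ in every entry.

Our results also cover the original objective of \citet{lee25},
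\[
\sum_{s,a}\rho(s,a)Q(s,a)-\eta\sum_{s,a,a'}w(s,a,a')\ln\Big(Q(s,a)-R(s,a)-\gamma\sum_{s'}P(s'|s,a)Q(s',a')\Big),
\]
whose minimizer we denote by $\tilde Q_\eta$. This is \eqref{eq:f} for an MDP on $\cS\times\cA$ in which action $a'$ earns $R(s,a)$ and moves $(s,a)$ to $(s',a')$ with probability $P(s'|s,a)$. The optimal value function $\hat Q$ of that MDP solves
\[
\hat Q(s,a)=R(s,a)+\gamma\max_{a'}\sum_{s'}P(s'|s,a)\hat Q(s',a').
\]
For deterministic transitions, $\hat Q=Q^*$. In general the two differ, which is why we have worked with the corrected formulation. For example, let $\cS=\cA=\{1,2\}$, let the next state be uniform, and let $R(s,a)=\mathbf 1\{s=a\}$. Then $Q^*-\hat Q=\gamma/(2(1-\gamma))$. Theorem~\ref{thm:main}, applied to the MDP on $\cS\times\cA$, yields the following bound.

\begin{corollary}
With $\Gamma_\tau$ computed on $\cS\times\cA$ from $\rho(s,a)$ and $\sum_{a'}w(s,a,a')$,
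\[
\|\tilde Q_\eta-\hat Q\|_\infty\le\eta\min\{\Gamma_1,\ (1+\gamma)\Gamma_\gamma\}.
\]
\end{corollary}

For a deterministic MDP with $w(s,a,a')=1$ and uniform $\rho$, this lowers the bound on $\|\tilde Q_\eta-Q^*\|_\infty$ in Theorem~1 of \citet{lee25} from $\eta|\cS|^2|\cA|^3$ to $\eta|\cS||\cA|^2H_{|\cS||\cA|}$.

\section{Conclusion}

The worst-case max-norm error of the log-barrier solution over all MDPs is exactly $\eta\Gamma_1$. For uniform weights it is $\eta WH_n$, where the previous bound was $\eta Wn$. The dual $\eta$-policy shares this guarantee at every state, while the primal $\eta$-policy can lose an amount proportional to the horizon. For a fixed discount factor we have not found the exact constant: it is determined within a factor $1+\gamma$ for general weights, and within an interval of length $4W$ for uniform weights. All results concern the exact tabular objective. Sampled losses and function approximation introduce further errors that we have not analyzed.

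\clearpage
\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Appendix: proofs of Lemmas~\ref{lem:opt} and~\ref{lem:red} and Corollary~\ref{cor:stop}}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
The set $\cD$ is open and convex, and it contains all large constant vectors. Let $\lambda^0>0$ be the solution of \eqref{eq:flow} given by the uniform policy. Multiplying \eqref{eq:flow} by $V(u)$ and summing over $u$ gives $\rho^\top V=\sum_{s,a}\lambda^0(s,a)(\sigma_V(s,a)+R(s,a))$. Up to an additive constant, $f_\eta(V)$ therefore equals
\[
\sum_{s,a}\big(\lambda^0(s,a)\sigma_V(s,a)-\eta w(s,a)\ln\sigma_V(s,a)\big).
\]
Each summand is strictly convex in its slack and tends to $+\infty$ as the slack tends to $0$ or $\infty$. The affine map $V\mapsto\sigma_V$ is injective because $I-\gamma P^\pi$ is invertible for any $\pi$. Hence $f_\eta$ is strictly convex with compact sublevel sets. It has a unique minimizer, which is its only stationary point. Differentiation gives \eqref{eq:grad}, and the last claim follows.
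\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:red} and Corollary~\ref{cor:stop}]
Let $V\in\cD$, $M=P^{\pi_V}$ and $\bar\lambda(s):=\sum_a\lambda_V(s,a)$. Since $TV\le V$, we have $V^{\pi_V}\le V^*\le V$. By the definitions of $\lambda_V$ and $\pi_V$,
\begin{equation}\label{eq:avg}
\sum_a\pi_V(a|s)\sigma_V(s,a)=\frac{\eta\,w(s)}{\bar\lambda(s)} .
\end{equation}
The left side is the $s$th entry of $(I-\gamma M)V-R^{\pi_V}$. Together with \eqref{eq:grad}, this gives
\[
V-V^{\pi_V}=\eta(I-\gamma M)^{-1}\frac{w}{\bar\lambda},\qquad
\bar\lambda^\top=(\rho-\nabla f_\eta(V))^\top(I-\gamma M)^{-1}.
\]
The matrix $(I-\gamma M)^{-1}$ is nonnegative. If $\nabla f_\eta(V)\le\theta\rho$, then $\bar\lambda\ge(1-\theta)d_M$, and so $V-V^{\pi_V}\le\eta g_M/(1-\theta)$. If $V=\tV$, then $\bar\lambda=d_M$ and $\tV-V^{\tpi}=\eta g_M$.

For the converse, take $P(\cdot|s,a)=M(s,\cdot)$ for all $a$, and $R=0$. Every policy then has transition matrix $M$ and value zero, so $\tV-V^*=\eta g_M$.
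\end{proof}

\section{Appendix: Lemma~\ref{lem:level}}

The following inequality is the localized duality gap. For $t=0$ it reduces to $\rho^\top g_M\le W$, which is the estimate behind \eqref{eq:old1}.

\begin{lemma}\label{lem:level}
Let $M$ be a stochastic matrix, $g=g_M$ and $t\ge0$. If $\{g>t\}\subseteq X\subseteq\{g\ge t\}$, then
\[
\sum_{s\in X}\rho(s)\big(g(s)-t\big)\le\sum_{s\in X}\rho(s)\big(g(s)-\gamma t\big)\le w(X).
\]
\end{lemma}

\begin{proof}
The first inequality is clear. Write $d=d_M$ and $h=(g-t)_+$. If $s\notin X$, then $h(s)=0$, and so $(h-\gamma Mh)(s)\le0$. If $s\in X$, then $h(s)=g(s)-t$ and $(Mh)(s)\ge(Mg)(s)-t$, and so
\[
(h-\gamma Mh)(s)\le(g-\gamma Mg)(s)-(1-\gamma)t=\frac{w(s)}{d(s)}-(1-\gamma)t .
\]
Using $\rho^\top=d^\top(I-\gamma M)$ and $d\ge\rho$, we obtain
\[
\sum_{s\in X}\rho(s)(g(s)-t)=\rho^\top h=d^\top(h-\gamma Mh)\le w(X)-(1-\gamma)t\,\rho(X).
\]
Moving the last term to the left proves the second inequality.
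\end{proof}

\section{Appendix: proof of Theorem~\ref{thm:main}}

We use two elementary facts. The first is summation by parts: if $c_0\ge\dots\ge c_K\ge0$, then
\begin{equation}\label{eq:abel}
\sum_{j\le k}x_j\le\sum_{j\le k}y_j\ \text{ for all }k\le K
\quad\Longrightarrow\quad\sum_{k\le K}c_kx_k\le\sum_{k\le K}c_ky_k .
\end{equation}
The second is that any nonempty sets $X_0\subseteq\dots\subseteq X_K\subseteq\cS$, with $X_{-1}:=\emptyset$, satisfy
\begin{equation}\label{eq:nested}
\sum_{k=0}^K\gamma^k\,\frac{w(X_k\setminus X_{k-1})}{\rho(X_k)}\le\Gamma_\gamma .
\end{equation}
Indeed, deleting a repeated set removes a zero term and lowers the later exponents, and appending $\cS$ adds a nonnegative term. After these steps the sum is one of those in \eqref{eq:Gamma}.

\begin{proof}[Proof of the first statement]
By Lemma~\ref{lem:red}, it suffices to study $g=g_M$ for stochastic matrices $M$. Note that $g>0$.

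\emph{The bound $\|g\|_\infty\le\Gamma_1$.} Order the states so that the numbers $g_k:=g(s_k)$ satisfy $g_1\ge\dots\ge g_n$, and set $g_{n+1}:=0$ and $X_k:=\{s_1,\dots,s_k\}$. Lemma~\ref{lem:level} with $t=g_{k+1}$ and $X=X_k$ gives
\[
\sum_{j=1}^k\rho(X_j)(g_j-g_{j+1})=\sum_{i=1}^k\rho(s_i)(g_i-g_{k+1})\le\sum_{j=1}^kw(s_j),\qquad 1\le k\le n .
\]
Applying \eqref{eq:abel} with $c_k=1/\rho(X_k)$, we get
\[
\|g\|_\infty=\sum_{k=1}^n(g_k-g_{k+1})\le\sum_{k=1}^n\frac{w(s_k)}{\rho(X_k)}\le\Gamma_1 .
\]

\emph{The bound $\|g\|_\infty\le(1+\gamma)\Gamma_\gamma$.} For $k\ge0$, now let $t_k:=\gamma^k\|g\|_\infty$ and $X_k:=\{g\ge t_k\}$. These sets are nonempty and nested. If $s\in X_k$ and $i$ is the first index with $s\in X_i$, then
\[
g(s)-\gamma t_k\ge t_i-t_{k+1}=\sum_{j=0}^k(1-\gamma)t_j\,\mathbf 1\{s\in X_j\}.
\]
Lemma~\ref{lem:level} with $t=t_k$ and $X=X_k$ therefore gives
\[
\sum_{j=0}^k(1-\gamma)t_j\,\rho(X_j)\le w(X_k)=\sum_{j=0}^kw(X_j\setminus X_{j-1}).
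\]
Apply \eqref{eq:abel} with $c_k=\gamma^k/\rho(X_k)$, and then \eqref{eq:nested}. This yields
$(1-\gamma)\|g\|_\infty\sum_{k=0}^K\gamma^{2k}\le\Gamma_\gamma$ for every $K$. Letting $K\to\infty$ proves the bound.

\emph{The bound $\cE_\gamma\ge\Gamma_\gamma$.} Take an ordered partition $(B_0,\dots,B_K)$. Let $X_k:=B_0\cup\dots\cup B_k$, and let $\rho_k$ be $\rho$ conditioned on $B_k$. Define $M(s,\cdot):=\rho_{\min\{k+1,K\}}$ for $s\in B_k$, and write $d=d_M$. The equation $d^\top=\rho^\top+\gamma d^\top M$ shows that $d(s)=d(B_k)\rho_k(s)$ for $s\in B_k$. With $d(B_{-1}):=0$, it also gives
\[
d(B_k)=\rho(B_k)+\gamma d(B_{k-1})\quad(k<K),\qquad
(1-\gamma)d(B_K)=\rho(B_K)+\gamma d(B_{K-1}).
\]
By induction, $d(B_k)\le\rho(X_k)$ for $k<K$, and $(1-\gamma)d(B_K)\le\rho(X_K)$. The chain started from $\rho_0$ has law $\rho_{\min\{j,K\}}$ at time $j$, and the mean of $w/d$ under $\rho_k$ is $w(B_k)/d(B_k)$. Hence
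\begin{equation}\label{eq:layers}
\|g_M\|_\infty\ge\rho_0^\top g_M=\sum_{k<K}\gamma^k\frac{w(B_k)}{d(B_k)}+\frac{\gamma^K}{1-\gamma}\,\frac{w(B_K)}{d(B_K)}
\ge\sum_{k=0}^K\gamma^k\frac{w(B_k)}{\rho(X_k)} .
\end{equation}
Maximizing over partitions finishes the proof.
\end{proof}

\begin{proof}[Proof of the second statement]
In \eqref{eq:layers}, take singleton blocks in an order that attains \eqref{eq:Gamma1}. Then $M$ is a deterministic path ending in an absorbing state, so the MDP constructed in the proof of Lemma~\ref{lem:red} is deterministic. Its error is at least $\eta\gamma^{n-1}\Gamma_1$, which tends to $\eta\Gamma_1$ as $\gamma\to1$. The first statement supplies the matching upper bound.
\end{proof}

\begin{proof}[Proof of the third statement]
Every numerator in \eqref{eq:Gamma1} equals $W/n$. In any ordering the $k$th denominator is at least $k\rho_{\min}$, which gives the upper bound. If the states are ordered by increasing $\rho$, the $k$th denominator is at most $k/n$, which gives the lower bound.
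\end{proof}

\section{Appendix: proof of Theorem~\ref{thm:log}}

We need two lemmas. The first shows that the gap function has an exponential tail under $\rho$.

\begin{lemma}\label{lem:tail}
For every stochastic matrix $M$ and every $t\ge0$,
\[
N(t):=\sum_s\rho(s)(g_M(s)-t)_+\le Ce^{-t/C}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:level} and $w\le C\rho$ give $N(t)\le C\rho(\{g_M>t\})$. In particular, $N(0)\le C$. The function $N$ is continuous and piecewise linear, with right derivative $-\rho(\{g_M>t\})\le-N(t)/C$. Hence $e^{t/C}N(t)$ is nonincreasing.
\end{proof}

The second lemma constructs the convex function used in the discount-dependent bound. We write $\Phi=\Phi_\gamma$. This function is increasing and concave with $\Phi(0)=0$, and its closed form says that
\begin{equation}\label{eq:ode}
\ell\,\Phi(y)=1-\kappa+\kappa\ln\kappa,\qquad\text{where }\kappa=\Phi'(y)=e^{-\sqrt{2\ell y}} .
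\end{equation}

\begin{lemma}\label{lem:U}
There is a convex function $U:[0,\infty)\to[0,\infty)$ with $U(0)=0$ and $U(z)=z\,\Phi(\ell/2+\ln z)$ for $z\ge1$, such that
\begin{equation}\label{eq:U}
U(z)+q(z-1)\le\frac{1-q}{\gamma}\,U\Big(\frac z{1-q}\Big),\qquad z\ge0,\quad 0\le q<1 .
\end{equation}
\end{lemma}

\begin{proof}
Define $U$ on $[1,\infty)$ by the stated formula. With $y=\ell/2+\ln z\ge\ell/2$,
\[
U'(z)=\Phi(y)+\Phi'(y),\qquad U''(z)=\frac{\Phi'(y)}{z}\Big(1-\sqrt{\frac{\ell}{2y}}\Big)\ge0 .
\]
For $0\le z<1$, set $U(z):=(U(1)+U'(1)(z-1))_+$. Since $U'(1)>U(1)>0$, the resulting function is convex and nonnegative, and $U(0)=0$.

Suppose $z\le1$. Convexity and $U(0)=0$ give $U(z)\le(1-q)U(z/(1-q))$. Since $q(z-1)\le0$, $U\ge0$ and $\gamma<1$, inequality \eqref{eq:U} follows.

Suppose $z>1$. Write $1-q=e^{-\delta}$, and now put $y=\ell/2+\ln z+\delta$ and $\kappa=\Phi'(y)$. The right side of \eqref{eq:U} equals $ze^\ell\Phi(y)$. The left side, divided by $z$, is at most
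\begin{align*}
\Phi(y-\delta)+1-e^{-\delta}
&\le\Phi(y)+1-e^{-\delta}-\kappa\delta\\
&\le\Phi(y)+1-\kappa+\kappa\ln\kappa\\
&=(1+\ell)\Phi(y)\le e^\ell\Phi(y).
\end{align*}
The first line uses the concavity of $\Phi$. The second holds because, for fixed $\kappa$, the function $x\mapsto1-e^{-x}-\kappa x$ is largest at $e^{-x}=\kappa$. The third uses \eqref{eq:ode}.
\end{proof}

\begin{proof}[Proof of the first statement of Theorem~\ref{thm:log}]
By Lemma~\ref{lem:red}, it suffices to bound $g(s)$, where $g=g_M$ and $M$ is any stochastic matrix. Write $d=d_M$. Since $w/d\le w/\rho\le C$, we have $g(s)\le C/(1-\gamma)$. Lemma~\ref{lem:tail} at $t=CL_s$ gives $\rho(s)(g(s)-CL_s)\le C\rho(s)$, that is, $g(s)\le C(1+L_s)$.

For the third bound, let $x(u)$ be the $(s,u)$ entry of $(I-\gamma M)^{-1}$, and put $z(u):=x(u)/d(u)$. Since $d\ge\rho(s)x$, we have $0\le z\le1/\rho(s)$. Moreover,
\begin{equation}\label{eq:gz}
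g(s)=\sum_uw(u)z(u)\le C\sum_u\rho(u)z(u).
\end{equation}
Let $m(v,u):=d(v)M(v,u)$. The equations defining $d$ and $x$ read
\begin{equation}\label{eq:bal}
d(u)=\rho(u)+\gamma\sum_vm(v,u),\qquad d(u)z(u)=\mathbf 1\{u=s\}+\gamma\sum_vm(v,u)z(v).
\end{equation}
We claim that
\begin{align}
d(u)U(z(u))+\rho(u)(z(u)-1)&\le\sum_vm(v,u)U(z(v))\qquad(u\ne s),\label{eq:j1}\\
d(s)U(z(s))&\le\sum_vm(v,s)U(z(v))+\rho(s)\,U\Big(\frac1{\rho(s)}\Big).\label{eq:j2}
\end{align}

To prove \eqref{eq:j1}, put $q=\rho(u)/d(u)\in(0,1]$. If $q=1$, then \eqref{eq:bal} forces $m(\cdot,u)=0$ and $z(u)=0$, and \eqref{eq:j1} reads $-\rho(u)\le0$. If $q<1$, then by \eqref{eq:bal} the weights $m(\cdot,u)$ have total $(1-q)d(u)/\gamma$, and the weighted mean of $z$ is $z(u)/(1-q)$. Jensen's inequality gives
\[
\sum_vm(v,u)U(z(v))\ge d(u)\,\frac{1-q}{\gamma}\,U\Big(\frac{z(u)}{1-q}\Big),
\]
and \eqref{eq:j1} follows from \eqref{eq:U}.

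To prove \eqref{eq:j2}, observe from \eqref{eq:bal} that $z(s)$ is the weighted mean of the value $1/\rho(s)$, with weight $\rho(s)$, and the values $z(v)$, with weights $\gamma m(v,s)$. These weights sum to $d(s)$. Jensen's inequality, together with $\gamma<1$ and $U\ge0$, gives \eqref{eq:j2}.

Now add \eqref{eq:j2} to the sum of \eqref{eq:j1} over $u\ne s$. Since $\sum_um(v,u)=d(v)$, the quantity $\sum_ud(u)U(z(u))$ appears on both sides and cancels. What remains is
\[
\sum_{u\ne s}\rho(u)(z(u)-1)\le\rho(s)\,U\Big(\frac1{\rho(s)}\Big)=\Phi\Big(\frac\ell2+L_s\Big).
\]
By concavity, $\Phi(\ell/2+L_s)\le\Phi(\ell/2)+\Phi(L_s)$, and $\Phi(\ell/2)=(1-(1+\ell)e^{-\ell})/\ell\le1$. Also $\rho(s)z(s)\le1$ and $\sum_{u\ne s}\rho(u)\le1$. Hence $\sum_u\rho(u)z(u)\le\Phi(L_s)+3$, and \eqref{eq:gz} completes the proof.
\end{proof}

\begin{proof}[Proof of the second statement of Theorem~\ref{thm:log}]
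The upper bound is the first statement with $C=W$ and $L_s=\ln n$. For the lower bound, by Theorem~\ref{thm:main} it suffices to bound $\Gamma_\gamma$ from below. Put $b:=\sqrt{2\ell\ln n}$ and $K:=\lceil b/\ell\rceil$. For $k\ge1$ let $\delta_k:=(b-k\ell)_+$, and for $0\le k\le K$ let $x_k:=\exp(\delta_1+\dots+\delta_k)$, so that $x_0=1$. Since
\[
\sum_{k\ge1}\delta_k\le\int_0^\infty(b-t\ell)_+\,dt=\frac{b^2}{2\ell}=\ln n,
\]
we have $1\le x_k\le n$. Choose nested sets $X_k$ with $n_k:=\lfloor x_k\rfloor$ elements, and set $n_{-1}:=0$.

The partial sums of the sequence $(n_k-n_{k-1})_{k\ge0}$ are $n_k$. They dominate the partial sums $x_k-1$ of the sequence $(0,\,x_1-x_0,\,x_2-x_1,\dots)$. By \eqref{eq:nested}, $n_k\le x_k$, and \eqref{eq:abel} with $c_k=\gamma^k/x_k$,
\[
\frac{\Gamma_\gamma}{W}\ge\sum_{k=0}^K\frac{\gamma^k}{x_k}(n_k-n_{k-1})
\ge\sum_{k=1}^K\gamma^k(1-e^{-\delta_k})=\sum_{k\ge1}(e^{-k\ell}-e^{-b})_+ .
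\]
The function $t\mapsto(e^{-t\ell}-e^{-b})_+$ is nonincreasing and at most $1$. The last sum is therefore at least
\[
\int_0^\infty(e^{-t\ell}-e^{-b})_+\,dt-1=\frac{1-(1+b)e^{-b}}{\ell}-1=\Phi(\ln n)-1 .\qedhere
\]
\end{proof}

\section{Appendix: proof of Theorem~\ref{thm:res}}

In this section and the next, $\sigma:=\sigma_{\tV}$ and $d:=d_{P^{\tpi}}$. For each state $s$ we fix an action $a_s$ with $w(s,a_s)=\uw(s)$. Note that $\uw(s)\le w(s)/|\cA|$. Most of our examples come from the following lemma, which lets us prescribe the dual $\eta$-policy.

\begin{lemma}\label{lem:real}
Let $P$ be any transition kernel and $\pi$ any policy with $\pi(a|s)>0$ for all $(s,a)$. Define
\[
R(s,a):=-\frac{\eta\,w(s,a)}{d_{P^\pi}(s)\,\pi(a|s)} .
\]
Then $\tV=0$, $\tpi=\pi$ and $\sigma=-R$.
\end{lemma}

\begin{proof}
At $V=0$ the slack is $-R>0$, and the multipliers are $d_{P^\pi}(s)\pi(a|s)$. They satisfy \eqref{eq:flow}, so Lemma~\ref{lem:opt} applies.
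\end{proof}

When we specify only $\pi(a_s|s)$, the other actions share the remaining probability equally.

\begin{proof}[Proof of the bounds in Theorem~\ref{thm:res}]
Let $r:=\tV-T\tV$, so that $r(s)=\min_a\sigma(s,a)$. A minimum is at most an average, so \eqref{eq:avg} gives $r(s)\le\eta w(s)/d(s)\le\eta C$. On the other hand, $\sigma(s,a)=\eta w(s,a)/(d(s)\tpi(a|s))\ge\eta\uw(s)/d(s)$ for every $a$. Hence $\|r\|_\infty/(1-\gamma)\ge d^\top r\ge\eta\uW$. This proves item~1.

Since $T\tV\ge TV^*=V^*$, we have $\tV-V^*\ge r$, and so $\|\tV-V^*\|_\infty\ge\eta(1-\gamma)\uW$. Also, $r\ge\eta(1-\gamma)w_{\min}$ in every entry, because $d\le1/(1-\gamma)$. Since $(I-\gamma P^{\pi^*})(\tV-V^*)\ge r$, this recovers the bound $\tV-V^*\ge\eta w_{\min}$ of \eqref{eq:old1}. This proves item~2.
\end{proof}

\begin{proof}[Proof of the sharpness claims]
Let $s$ attain the maximum defining $C$. Let all transitions lead to one state other than $s$, and take $R=0$. Then $d(s)=\rho(s)$ and all slacks at $s$ are equal, so \eqref{eq:avg} gives $r(s)=\eta C$.

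Next, let $\nu:=\uw/\uW$. Apply Lemma~\ref{lem:real} with $P(\cdot|s,a)=\nu$ and $\pi(a_s|s)=1-\varepsilon$. Then $d\ge\gamma\nu/(1-\gamma)$, so for every $s$,
\[
r(s)\le\sigma(s,a_s)\le\frac{\eta(1-\gamma)\uW}{\gamma(1-\varepsilon)} .
\]
Letting $\varepsilon\to0$ proves the claim about the lower bound in item~1.

Finally, choose a state $o$ with $\uw(o)=w_{\min}$. At every state $s$, let $a_s$ lead to $o$, and let all other actions draw the next state from $\nu$. Apply Lemma~\ref{lem:real} with $\pi(a_s|s)=1/2$. Then $d(s)\ge\frac{\gamma}{2(1-\gamma)}(\nu(s)+\mathbf 1\{s=o\})$, and hence
\[
\sigma(s,a_s)\le\frac{4\eta(1-\gamma)\uW}{\gamma},\qquad \sigma(o,a_o)\le\frac{4\eta(1-\gamma)w_{\min}}{\gamma}.
\]
Comparing $V^*$ with the value of the policy $s\mapsto a_s$ gives
\[
\tV(s)-V^*(s)\le\sigma(s,a_s)+\frac{\gamma}{1-\gamma}\sigma(o,a_o)\le\frac8\gamma\,\eta\max\{w_{\min},(1-\gamma)\uW\}.\qedhere
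\]
\end{proof}

\section{Appendix: proof of Theorem~\ref{thm:pol}}

\begin{proof}[Proof of the first statement]
By Lemma~\ref{lem:red}, $0\le V^*-V^{\tpi}\le\eta g$, where $g=g_{P^{\tpi}}$ and $\|g\|_\infty\le\cE_\gamma$. It remains to bound $\mu^\top g$. For $x\ge0$, Taylor's formula gives $e^{cx}=1+cx+c^2\int_0^\infty e^{ct}(x-t)_+\,dt$. Take $c=\alpha/C$ with $0<\alpha<1$. By Lemma~\ref{lem:tail},
\[
\sum_s\rho(s)e^{\alpha g(s)/C}\le1+\alpha+\frac{\alpha^2}{1-\alpha}=\frac1{1-\alpha}.
\]
Jensen's inequality, applied over the support of $\mu$, then gives
\[
\frac{\alpha}{C}\mu^\top g-D_\mu=\sum_s\mu(s)\ln\frac{\rho(s)e^{\alpha g(s)/C}}{\mu(s)}
\le-\ln(1-\alpha)\le\alpha+\frac{\alpha^2}{2(1-\alpha)} .
\]
With $\xi=\alpha/(1-\alpha)$, this becomes $\mu^\top g/C\le1+D_\mu+D_\mu/\xi+\xi/2$. The infimum of the right side over $\xi>0$ is $1+D_\mu+\sqrt{2D_\mu}$.
\end{proof}

\begin{proof}[Proof of the second statement]
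Write $\beta=\tbeta$, so that $T\tV=R^\beta+\gamma P^\beta\tV$. By Theorem~\ref{thm:res},
\[
\tV-V^\beta=(I-\gamma P^\beta)^{-1}(\tV-T\tV)\le\frac{\eta C}{1-\gamma}.
\]
Since $V^*\le T\tV$, we obtain $0\le V^*-V^\beta\le\gamma P^\beta(\tV-V^\beta)\le\gamma\eta C/(1-\gamma)$.
\end{proof}

\begin{proof}[Proof of the third statement]
For the dual $\eta$-policy, fix a stochastic matrix $M$. Apply Lemma~\ref{lem:real} with $P(\cdot|s,a)=M(s,\cdot)$ and $\pi(a_s|s)=1-\varepsilon$. Then $V^{\tpi}=-\eta g_M$ by Lemma~\ref{lem:red}. The policy $s\mapsto a_s$ shows that
\[
V^*\ge-\frac{\eta}{1-\varepsilon}(I-\gamma M)^{-1}\frac{\uw}{d_M}\ge-\frac{\eta\,g_M}{(1-\varepsilon)|\cA|}.
\]
Subtract $V^{\tpi}$, let $\varepsilon\to0$, and take the supremum over $M$.

For the primal $\eta$-policy, fix a state $o$ and make it absorbing under all actions. At each $s\ne o$, let $a_s$ stay at $s$, and let all other actions lead to $o$. Apply Lemma~\ref{lem:real} with $\pi(a|s)$ proportional to $w(s,a)(1+\varepsilon\mathbf 1\{a=a_s\})$, where $\varepsilon>0$. Then $a_s$ is the unique action of smallest slack at $s$. Hence $\tbeta(s)=a_s$, and $V^{\tbeta}(s)=-\sigma(s,a_s)/(1-\gamma)$ for $s\ne o$.

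Since $d(o)\ge\rho(o)/(1-\gamma)$, we have
\[
V^*(o)\ge V^{\tpi}(o)=-\frac{\eta\,w(o)}{(1-\gamma)d(o)}\ge-\eta C .
\]
Therefore $V^*(s)\ge-\sigma(s,a)-\gamma\eta C$ for $s\ne o$ and $a\ne a_s$. For $s\ne o$ we also have $d(s)=\rho(s)/(1-\gamma\pi(a_s|s))$. As $\varepsilon\to0$, all slacks at $s$ thus converge to the same number
\[
\sigma_s=\frac{\eta\,w(s)}{\rho(s)}\Big(1-\gamma\frac{\uw(s)}{w(s)}\Big)\ge\frac{\eta\,w(s)}{\rho(s)}\Big(1-\frac{\gamma}{|\cA|}\Big).
\]
At every $s\ne o$ with $w(s)=C\rho(s)$, it follows that
\[
\liminf_{\varepsilon\to0}\big(V^*(s)-V^{\tbeta}(s)\big)\ge\frac{\gamma\,\sigma_s}{1-\gamma}-\gamma\eta C
\ge\Big(1-\frac1{|\cA|}\Big)\frac{\gamma^2\eta\,C}{1-\gamma}.
\]
For the max-norm claim, choose $o$ different from some state attaining $C$. If $w$ is proportional to $\rho$, every state attains $C$. In that case choose $o$ with $\rho(o)\le1/n$, and average over $\rho$ using $V^*(o)\ge V^{\tbeta}(o)$.
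\end{proof}

\end{document}
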